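\documentclass[aps,prx,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\ri}{\mathrm{i}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\off}{\mathrm{off}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\begin{document}

\title{A Direct Derivation of the Sigma Model Action for the Surface Code
with Coherent Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Yan, Bao and Vijay derived an $\mathrm{SO}(2N)/\mathrm{U}(N)$ non-linear sigma
model for Pauli decoding of the square-lattice surface code under coherent $Z$
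rotations. We give a short derivation that needs no Grassmann integral,
Hubbard--Stratonovich field or momentum cutoff. It treats uniform and Gaussian
rotation angles, and optimal and suboptimal decoders, together. On a cylinder
of even circumference and at integer replica number, one resolution of the
identity turns the replicated partition function into a lattice sigma model,
exactly, and the replicated fidelity into a ratio of twisted partition
functions. We find all fields of maximal bulk weight, and show that a
miscalibrated angle lowers $N$ by one. In the bulk, for smooth fields and
miscalibration $O(1/L)$, we prove that setting the massive modes to their
stationary values gives the continuum action up to $O(1/L)$, with an explicit
stiffness and no topological term. As in the original work, the continuum
action is a saddle-point statement, and its renormalization in the replica
limit is quoted rather than proved. We also give a short proof of the fidelity
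formula at $\theta=\pi/4$.
\end{abstract}

\maketitle

\section{Introduction}

Decoding the surface code under stochastic noise is a problem in the
statistical mechanics of disordered magnets~\cite{dennis}. Under coherent
rotations, error strings interfere and the Boltzmann weights become complex.
For rotations about the $Z$ axis the problem is still one of free
fermions~\cite{bravyi}, and on the square lattice it is a network model in
symmetry class D~\cite{venn,yang}.

Yan, Bao and Vijay~\cite{ybv} identified its long-distance theory as the
non-linear sigma model (NLsM)
\begin{equation}\label{eq:nlsm}
\cS[Q]=-\frac1{2g_0}\int\rd x\,\rd t\,\tr(\nabla Q)^2,\qquad
Q\in\Gamma_N:=\mathrm{SO}(2N)/\mathrm U(N),
\end{equation}
in which twist defects of $Q$ measure the decoding fidelity. A decoder that
knows the rotation angles corresponds to $N\to1$, and one that misjudges them
to $N\to0$. Their derivation, for Gaussian random angles, passes through an
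Ising model, a Jordan--Wigner transformation and a continuum Grassmann integral
with auxiliary fermions. It then introduces two Hubbard--Stratonovich fields,
solves their saddle-point equations with a cutoff, and expands a fermion
determinant, once for each decoder. Dai, Wan, Dai and Zhu~\cite{dai} extended
the Hubbard--Stratonovich route to uniform angles, under stated assumptions on
the continuum projection, the choice of saddle and the matching of the
stiffness.

Here we obtain the same theory by finite-dimensional algebra. The space
$\Gamma_N$ is the set of even Gaussian states of $N$ fermions. Once the
replicated problem is written as a fermion trace, the field $Q$ appears by
evaluating the trace in these states.

\subsection{Overview}

We state the main result of Ref.~\cite{ybv} as Theorem~\ref{thm:main}. It
concerns one replica of the device and $n\geq1$ replicas of the decoder, with
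$N=n+1$. The circumference $L$ is even, and the angles are either uniform in
$(0,\pi/4)$ or Gaussian about $\pi/4$. There are three parts.
\begin{itemize}
\item[(a)] The replicated partition function equals a lattice integral over
$Q$, including the boundaries and twists.
\item[(b)] The bulk weight has maximal modulus exactly on constant fields. If
the decoder is miscalibrated, they must also be block diagonal, which reduces
the target from $\Gamma_{n+1}$ to $\Gamma_n$.
\item[(c)] In the bulk, for smooth fields and miscalibration $O(1/L)$, the
action at the stationary point of the massive modes is Eq.~\eqref{eq:nlsm} plus
a symmetry-breaking potential, up to $O(1/L)$.
\end{itemize}
Like Ref.~\cite{ybv}, we define the effective action by a saddle point and a
gradient expansion. Neither work bounds the fluctuation corrections to it,
constructs a continuum measure, or justifies using it in the replica limit.
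The phase diagram therefore remains a prediction.

The methods have clear precedents. Zirnbauer rewrote the Chalker--Coddington
model exactly as a lattice sigma model, using an identity based on coherent
states, and evaluated the action on smooth fields~\cite{zirnbauer}. Our
strategy is a compact, fermionic version of his. Coherent states of
$\mathrm{SO}(2N)$, followed by elimination of the heavy modes as in Haldane's
treatment of antiferromagnets~\cite{haldane}, were used for monitored fermions
in Refs.~\cite{fava,tiutiakina}. Our network is that of Venn, Behrends and
B\'eri~\cite{venn}, and fermionic formulas for sums over cycles of a planar
graph are classical~\cite{hurst}. What we add is a brief proof of the trace
formula that needs no explicit signs, and an explicit solution for the massive
modes. The proofs use from the literature only the textbook facts about
Gaussian states listed in Sec.~\ref{sec:nlsm}.

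\subsection{Organization}

Section~\ref{sec:setup} defines the problem. Section~\ref{sec:statmech} writes
Born probabilities as a trace, and Sec.~\ref{sec:replica} sums over syndromes.
Section~\ref{sec:nlsm} states and proves the theorem, leaving one routine
estimate to Appendix~\ref{app}. Section~\ref{sec:ballistic} treats
$\theta=\pi/4$, and Sec.~\ref{sec:discussion} concludes.

\section{Setup}\label{sec:setup}

Take the square lattice on a cylinder of circumference $L$, with $T\geq2$ rows
of vertical edges and rough ends. Join the dangling edges at each end to a
single vertex, called a pole. The result is a graph $G$ on the sphere with a
qubit on each edge. The state $\ket+$ is stabilized by $B_f=\prod_{e\in f}Z_e$
on all faces and by $A_v=\prod_{e\ni v}X_e$ on all vertices. At the poles $A_v$
is the logical operator $X_L$ and is not measured.

We identify edge sets with vectors over $\mathbb F_2$, and call a set a
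\emph{cycle} if its degree is even at every vertex, poles included. On the
sphere every cycle is a sum of face boundaries. For any other set $C$, the
operator $Z^C=\prod_{e\in C}Z_e$ anticommutes with some $A_v$. Hence
\begin{equation}\label{eq:cycle}
\bra+Z^C\ket+=\begin{cases}1,&C\text{ a cycle},\\0,&\text{otherwise}.\end{cases}
\end{equation}

\subsection{Coherent error model}

The corrupted state is $\ket\psi=\prod_ee^{\ri\theta_eZ_e}\ket+$. We use the
two models of Ref.~\cite{ybv}:
\begin{itemize}
\item[(1)] a uniform angle $\theta\in(0,\pi/4)$;
\item[(2)] independent Gaussian angles with mean $\pi/4$ and variance $g>0$.
\end{itemize}
We write $\E$ for the average over angles, and set
\begin{equation}\label{eq:sigma}
p=\E\cos^22\theta\in(0,1),\qquad
\sigma=\frac{1-p}p=\begin{cases}\tan^22\theta&\text{in model (1)},\\
\coth4g&\text{in model (2)}.\end{cases}
\end{equation}
Let $C$ be a string with syndrome $s$ and homology class
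$\alpha\in\mathbb F_2$. Since $\ri Z=e^{\ri\pi Z/2}$, Eq.~\eqref{eq:cycle}
gives the Born probability of $(\alpha,s)$ as
\begin{equation}\label{eq:born}
\cQ_{\alpha,s}=|\bra+Z^C\ket\psi|^2=|\mathcal A(\theta+\tfrac\pi2C)|^2,\qquad
\mathcal A(\theta)=\sum_{\text{cycles }D}\ \prod_{e\in D}\ri\sin\theta_e
\prod_{e\notin D}\cos\theta_e .
\end{equation}

\subsection{Decoding algorithms}

The decoder computes probabilities $\cP_{\alpha,s}$ from the same formula, with
angles $\theta'$ given by
\begin{equation}
\tfrac\pi4-\theta_e=(1+\epsilon)(\tfrac\pi4-\theta'_e),\qquad\epsilon>-1 .
\end{equation}
In model (1) we also require $\theta'>0$. The decoder is \emph{optimal} if
$\epsilon=0$ and \emph{suboptimal} otherwise. It selects the class $\alpha$
with probability $\cP_{\alpha,s}/\cP_s$, where $\cP_s=\cP_{0,s}+\cP_{1,s}$.
Provided that $\cP_s>0$ for the syndromes that occur, its fidelity is
\begin{equation}
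\cF=\E\sum_{s,\alpha}\cQ_{\alpha,s}\,\cP_{\alpha,s}/\cP_s .
\end{equation}

\section{Statistical mechanics of decoding}\label{sec:statmech}

Let $L\geq4$ be even. Color the lattice vertices as a checkerboard, and color
the poles white. Subdivide each edge between a pole and a white vertex by a new
black vertex. Call the half at the pole \emph{auxiliary}, and let the other
half keep the qubit. The new graph $\hat G$ is bipartite, its faces are
quadrilaterals, and its cycles correspond bijectively to those of $G$.

A \emph{link} is a pair $\ell=(v,e)$ with $v$ an endpoint of $e$ in $\hat G$.
Its successor $\ell'$ is the next link around $v$, clockwise if $v$ is black
and counterclockwise if $v$ is white. We picture $\ell$ as an arrow that
circles $v$ from the midpoint of the previous edge to the midpoint of $e$. At a
given edge we label the two incoming links $1,2$, and the outgoing links $3=1'$
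and $4=2'$. Away from the poles the arrows form a Manhattan lattice.

Put $N=n+1$ fermion modes $c_{\ell j}$, $j=0,\dots,n$, on each link, with
Majorana operators $\gamma_\ell^{2j+1}=c_{\ell j}+c^\dagger_{\ell j}$ and
$\gamma_\ell^{2j+2}=\ri(c^\dagger_{\ell j}-c_{\ell j})$. At each vertex let
$U_v$ be the cyclic shift $\ell\mapsto\ell'$, with one sign reversed if
necessary so that $\det U_v=1$. Let $\Pi$ be the second quantization of
$\bigoplus_vU_v$, acting in the same way on each $j$. Then
$\Pi\gamma^a_\ell\Pi^{-1}=\pm\gamma^a_{\ell'}$ with a sign independent of $a$,
and $\Tr\Pi=\prod_v\det(1+U_v)^N=\prod_v2^N$.

For signs $\eta_e$, the operators $Z_e^a=\ri\eta_e\gamma_1^a\gamma_2^a$ commute
with each other and square to one. Given angles $\theta^{(j)}$ for each
replica, define
\begin{equation}
R_e=\begin{cases}
\prod_j\exp\big[\ri\theta^{(j)}_e(Z_e^{2j+1}+Z_e^{2j+2})\big],
&e\text{ a qubit edge},\\[2pt]
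\prod_j(1+Z_e^{2j+1})(1-Z_e^{2j+2}),&e\text{ auxiliary}.
\end{cases}
\end{equation}
On a qubit edge, the $j$th factor equals
$\exp[-2\eta_e\theta_e^{(j)}(c^\dagger_{1j}c_{2j}-c^\dagger_{2j}c_{1j})]$. It
fixes the vacuum and rotates the two modes into each other by the angle
$\pm2\theta_e^{(j)}$.

\begin{lemma}\label{lem}
The signs $\eta_e$ can be chosen so that, for all real angles,
\[
\prod_{j=0}^n|\mathcal A(\theta^{(j)})|^2=\Tr\Big[\Pi\prod_eR_e\Big]\Big/\Tr\Pi .
\]
\end{lemma}

\begin{proof}
Start with all $\eta_e=1$. For edge sets $C^1,\dots,C^{2N}$, put
$X=\prod_a\prod_{e\in C^a}Z^a_e$ and $\tau(X)=\Tr[\Pi X]/\Tr\Pi$.

The product of $\gamma^a_\ell$ over the links around $v$ commutes with $\Pi$,
because $\det U_v=1$. It anticommutes with $X$ if $C^a$ has odd degree at $v$.
So $\tau(X)=0$ unless every $C^a$ is a cycle.

The colors alternate around a face $f$. Its edges can therefore be listed in
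cyclic order so that $\ell\mapsto\ell'$ takes the four links $(v,e_2),(v,e_4)$
to the four links $(v,e_1),(v,e_3)$. Thus
$\Pi Z^a_{e_2}Z^a_{e_4}=\chi_fZ^a_{e_1}Z^a_{e_3}\Pi$, with a sign $\chi_f$
independent of $a$. Cyclicity of the trace gives
\[
\tau(XZ^a_{e_1}Z^a_{e_2}Z^a_{e_3}Z^a_{e_4})=\chi_f\,\tau(X).
\]
The faces generate all cycles, and $\tau(1)=1$. So on cycles
$\tau(X)=\prod_a\chi(C^a)$, for a single character $\chi$ of the cycle space.
Extend $\chi$ to a character of the space of all edge sets, and reset
$\eta_e=\chi(\{e\})$. Now $\tau(X)=1$ whenever every $C^a$ is a cycle.

Expanding $\prod_eR_e$ now gives an independent sum over cycles for each $a$.
For $a=2j+1$ the sum is $\mathcal A(\theta^{(j)})$. For $a=2j+2$ each auxiliary
edge in the cycle contributes an extra $-1$. Cycles of $\hat G$ have even size,
so these signs may be assigned to the qubit edges of the cycle instead. This
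replaces $\ri$ by $-\ri$ and gives $\mathcal A(\theta^{(j)})^*$.
\end{proof}

When all replicas have the same angle, a qubit edge carries
$R_e=\exp(-\eta_e\theta_e\sum_a\gamma_1^a\gamma_2^a)$, which is invariant under
$\mathrm O(2N)$. Only the auxiliary edges at the boundary break this symmetry.

\section{Replica theory of decoding}\label{sec:replica}

We use the replica sequence of Ref.~\cite{ybv},
\begin{equation}\label{eq:fid}
\cF^{(n)}=\frac{\E\sum_{s,\alpha}\cQ_{\alpha,s}\cP_{\alpha,s}\cP_s^{n-1}}
{\E\sum_{s,\alpha}\cQ_{\alpha,s}\cP_s^n}
=\frac{\sum_{k=0}^{n-1}\binom{n-1}k\bY_{2k}}{\sum_{k=0}^n\binom nk\bY_{2k}},
\qquad
\bY_{2k}=\E\sum_{s,\alpha}\cQ_{\alpha,s}\cP_{\alpha,s}^{n-k}\cP_{\alpha+1,s}^k .
\end{equation}
The first ratio equals $\cF$ at $n=0$. The second is its binomial expansion for
integers $n\geq1$.

Apply Lemma~\ref{lem} with angles $\theta$ in replica $0$ and $\theta'$ in the
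others. Every pair $(\alpha,s)$ is represented by the same number of strings
$C$, so we may sum over all $C$. By Eq.~\eqref{eq:born}, an edge of $C$ has its
angle shifted by $\pi/2$. In each replica this adds a rotation by $\pi$, which
is the fermion parity of the two modes. With $F_\ell$ the fermion number on
link $\ell$, the sum over $C$ and the average over angles therefore replace
$R_e$ by
\begin{equation}\label{eq:Rbar}
\bar R_e=\tfrac12\big[1+(-1)^{F_1+F_2}\big]\,\E R_e
\end{equation}
on qubit edges. On auxiliary edges we set $\bar R_e=R_e$.

Changing $\alpha$ shifts the angles by $\pi/2$ along a column $\zeta$ of
vertical qubit edges. Let $\hat\Lambda_\ell$ be the parity of replicas
$1,\dots,k$ on link $\ell$. Then, with a positive constant independent of $k$,
\begin{equation}\label{eq:trace}
\bY_{2k}=\text{const}\times
\Tr\Big[\Pi\prod_e\bar R_e\prod_{e\in\zeta}\hat\Lambda_1\hat\Lambda_2\Big].
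\end{equation}

\section{Effective non-linear sigma model}\label{sec:nlsm}

We need the following facts about $N$ fermion modes~\cite{perelomov}. Every
$\mathrm O(2N)$ rotation of the $\gamma^a$ is implemented by a unitary, and the
pure Gaussian states are the images of the vacuum under these unitaries. Such a
state $\ket Q$ is determined up to phase by the antisymmetric orthogonal matrix
$Q^{ab}=\langle\frac\ri2[\gamma^a,\gamma^b]\rangle\in\mathrm O(2N)/\mathrm U(N)$.
It has definite parity, and the even states form the component $\Gamma_N$. Near
the vacuum, $\Gamma_N$ has the chart
\begin{equation}\label{eq:chart}
|z)=\exp\Big(\sum_{i<j}z^{ij}c_i^\dagger c_j^\dagger\Big)\ket0,\qquad
(\bar z|z)=1+\bar zz+O(4),\qquad \bar zz:=\sum_{i<j}\bar z^{ij}z^{ij},
\end{equation}
where $O(d)$ denotes terms of order at least $d$. To first order, $z^{ij}$
changes four entries of $Q$ by $\pm2\operatorname{Re}z^{ij}$ and four by
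$\pm2\operatorname{Im}z^{ij}$. So $-\tr(\rd Q)^2=16|\rd z|^2$ at $z=0$.

Assign a matrix $Q_\ell$ to each link, and to each edge the weight
\begin{equation}
w_e=\bra{Q_3,Q_4}\bar R_e\ket{Q_1,Q_2}.
\end{equation}
Let $\Lambda$ be the diagonal matrix that is $-1$ on the $2k$ Majorana indices
of replicas $1,\dots,k$ and $+1$ elsewhere, so that
$\hat\Lambda\ket Q\propto\ket{\Lambda Q\Lambda}$. Split the indices as $2+2n$,
device and decoder, and let $Q_\off$ be the off-diagonal blocks of $Q$. The
rows of $Q$ are unit vectors, so $-\tr Q_\off^2=4[1-(Q^{12})^2]$.

To separate slow and massive modes, let $Q(r)\in\Gamma_N$ be a slowly varying
field. At a vertex $v$ with position $r_v$, choose one of the above unitaries
$\hat O_v$ that takes $\ket0$ to $\ket{Q(r_v)}$. Give each of the four links
around $v$ a ket $\ket{k_\ell}=\hat O_v|z_\ell)$ and a bra
$\bra{b_\ell}=(\bar z_\ell|\hat O_v^\dagger$, and define the lattice action by
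\begin{equation}\label{eq:action}
e^{-\cS}=\prod_e\bra{b_3,b_4}\bar R_e\ket{k_1,k_2}\Big/
\prod_\ell\langle b_\ell|k_\ell\rangle .
\end{equation}
This equals $\prod_ew_e$ when $\bar z=z^*$. Since $\cS$ is complex, we treat
$z$ and $\bar z$ as independent when seeking stationary points. To first order,
a common shift of the four $z_\ell$ only moves $Q(r_v)$. The \emph{massive
modes} are the remaining variables: those $z$ and $\bar z$ that sum to zero
around every vertex.

\begin{theorem}\label{thm:main}
Let $L\geq4$ be even, let $n\geq1$ be an integer, put $N=n+1$, and take either
error model.
\begin{itemize}
\item[(a)] On the cylinder, with a positive constant independent of $k$,
\begin{equation}\label{eq:lattice}
\bY_{2k}=\mathrm{const}\times\int_{\mathrm O(2N)/\mathrm U(N)}
\prod_\ell\rd Q_\ell\ (\pm)\prod_ew_e .
\end{equation}
The sign depends only on the parities of the links, and is $+$ if all are even.
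The index $k$ enters only as a twist $Q\mapsto\Lambda Q\Lambda$ across $\zeta$:
in $w_e$ with $e\in\zeta$, the two states to the left of $e$ are multiplied by
$\hat\Lambda$. In model (2) the integrals may be restricted to $\Gamma_N$.

\item[(b)] On an untwisted qubit edge, $|w_e|\leq1$. Equality holds exactly
when $Q_1=Q_2=Q_3=Q_4=Q$ and, if $\epsilon\neq0$, also $Q_\off=0$. On
block-diagonal fields with a fixed first block, these weights are those of $n$
replicas with the common angle $\theta'$, so the target space is reduced to
$\Gamma_n$.

\item[(c)] For the bulk action, place the qubit weights on a torus with even
sides $L$ and $\kappa L$. Let $Q(r)=q(r/L)$, where $q$ is a smooth map into
$\Gamma_N$, either periodic or twisted by $\Lambda$. Let $L\to\infty$ with $n$,
$q$, $\kappa$ and the error model fixed, and with $\epsilon=O(1/L)$. Then $\cS$
has a unique stationary point in the massive modes with all
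$|z_\ell|,|\bar z_\ell|$ below a small constant. Its value there is
\begin{equation}\label{eq:seff}
\cS_{\rm eff}[Q]=-\int\rd x\,\rd t\,
\Big[\frac1{2g_0}\tr(\nabla Q)^2+\frac m2\tr Q_\off^2\Big]+O(1/L),
\end{equation}
where $g_0=8/\sigma$ and $m=\E(\theta-\theta')^2$.
\end{itemize}
\end{theorem}

For the optimal decoder $m=0$, and we obtain Eq.~\eqref{eq:nlsm} on
$\Gamma_{n+1}$. A small miscalibration adds a potential of order $\epsilon^2$.
For fixed $\epsilon\neq0$, part (b) identifies the reduced model. Part (c),
applied to its $n$ identical replicas, gives Eq.~\eqref{eq:nlsm} on $\Gamma_n$,
with $\sigma$ computed from $\theta'$.

\subsection{Lattice sigma model and twist defects}

\begin{proof}[Proof of (a)]
With the invariant probability measure, $\int\rd Q\,\ket Q\bra Q$ commutes with
every $\gamma^a$ and has unit trace. It is therefore $2^{-N}$ times the
identity. Use this on every link to evaluate the trace~\eqref{eq:trace}. The
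operator $\Pi^\dagger$ moves the state of link $\ell'$ to link $\ell$. The
signs in $U_v$ and the reordering of fermions affect only odd states. Each
$\bar R_e$ is even and acts on its own pair of links, so the integrand
factorizes as in Eq.~\eqref{eq:lattice}. The two incoming links lie on one side
of $e$, and the two outgoing links on the other. Since
$\hat\Lambda_1\hat\Lambda_2$ commutes with $\bar R_e$, we may let it act on
whichever pair is on the left.

By Eq.~\eqref{eq:Rbar}, a nonzero qubit weight requires equal parities on links
$1,2$ and on links $3,4$. Model (2) is also invariant under
$(\theta_e,\theta_e')\mapsto(\frac\pi2-\theta_e,\frac\pi2-\theta_e')$. This
sends $R_e$ to $(-1)^{F_1}R_e(-1)^{F_2}$, because conjugation by $(-1)^{F_2}$
reverses the angles and the shift by $\pi/2$ contributes $(-1)^{F_1+F_2}$. So
links $2$ and $3$ have equal parities too, and hence all links do. The unitary
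$\prod_\ell\gamma^1_\ell$ reverses every link parity and commutes with $\Pi$
and all $Z^a_e$. Thus the all-odd sector contributes as much as the all-even
one.
\end{proof}

\subsection{Saddle points for the optimal and suboptimal decoders}

\begin{proof}[Proof of (b)]
The bound holds because $R_e$ is unitary. Equality forces
$R_e\ket{Q_1,Q_2}\propto\ket{Q_3,Q_4}$ for almost every angle. Choose one with
$\theta,\theta'\in(0,\pi/4)$. Let $\mathsf c$ and $\mathsf s$ be the positive
diagonal matrices with entries $\cos2\theta$ and $\sin2\theta$ in the first
block, and $\cos2\theta'$ and $\sin2\theta'$ in the second. The rotation
$\left(\begin{smallmatrix}\mathsf c&\mp\mathsf s\\ \pm\mathsf s&\mathsf c
\end{smallmatrix}\right)$ must carry $Q_1\oplus Q_2$ to $Q_3\oplus Q_4$, so
\[
\mathsf cQ_1=Q_3\mathsf c,\qquad \mathsf sQ_2=Q_3\mathsf s,\qquad
\mathsf sQ_1=Q_4\mathsf s .
\]
The first equation reads $Q_1(Q_1^T\mathsf cQ_1)=Q_3\mathsf c$. By uniqueness
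of the polar decomposition, $Q_1=Q_3$ and $[Q_1,\mathsf c]=0$. In the same way
$Q_2=Q_3$ and $Q_1=Q_4$. If $\epsilon\neq0$, then $\theta\neq\theta'$, and
commuting with $\mathsf c$ means $Q_\off=0$.

Conversely, let all four matrices equal $Q$. Write
$R_e=R'e^{\ri\delta(Z^1+Z^2)}$, where $\delta=\theta-\theta'$ and $R'$ has the
angle $\theta'$ in every replica. The operator $R'$ is
$\mathrm O(2N)$-invariant and fixes the vacuum, so it fixes $\ket{Q,Q}$. In
this state $\langle Z^a\rangle=0$ by parity. Also
$Z^1Z^2=-(\ri\gamma_1^1\gamma_1^2)(\ri\gamma_2^1\gamma_2^2)$ has expectation
$-(Q^{12})^2$. Hence
\begin{equation}\label{eq:potential}
\bra{Q,Q}R_e\ket{Q,Q}=\cos^2\delta+(Q^{12})^2\sin^2\delta
=1+\tfrac14\sin^2\delta\,\tr Q_\off^2 .
\end{equation}
This is $1$ if $\epsilon=0$ or $Q_\off=0$.

Finally, a fixed first block means that replica $0$ is empty on every link or
filled on every link. Its factor in $R_e$ then acts as the identity, which
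leaves $n$ replicas with the angle $\theta'$.
\end{proof}

\subsection{Gradient expansion}

\begin{proof}[Proof of (c)]
\emph{Local factors.} Regroup Eq.~\eqref{eq:action} as
$\cS=\sum_e\cS_e+\sum_v\cS_v$, with principal logarithms in
\[
\cS_e=-\ln\frac{\bra{b_3,b_4}\bar R_e\ket{k_1,k_2}}
{\langle b_3|k_1\rangle\langle b_4|k_2\rangle},\qquad
\cS_v=-\ln\prod_{\ell\text{ at }v}
\frac{\langle b_{\ell'}|k_\ell\rangle}{\langle b_\ell|k_\ell\rangle}.
\]
Each term is unchanged by rescaling a bra or a ket. We may therefore evaluate
it in one chart, centered on a nearby value $Q$ of the field. The terms are
local and invariant under $\Lambda$, so a twist does not affect what follows.

Suppose first that $\theta'=\theta$. Then $R_e$ has the same form in every
chart and conserves fermion number. It sends a pair $c_i^\dagger c_j^\dagger$
on link $1$ to link $3$ with amplitude $\cos^22\theta$, and to link $4$ with
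amplitude $\sin^22\theta$. The averaged numerator of $\cS_e$ is thus
\[
1+p(\bar z_3z_1+\bar z_4z_2)+(1-p)(\bar z_4z_1+\bar z_3z_2)+O(4).
\]
Now expand also in $\delta=\theta-\theta'$, at fixed $\theta$. The terms
without $z,\bar z$ are given by Eq.~\eqref{eq:potential}. There is no term of
order $\delta\,z$ or $\delta\,\bar z$. Indeed, in such a term the equal-angle
rotation can be absorbed by the chart's vacuum on one side, and $Z^a$ has no
matrix elements between states that are even on each link. Counting $\epsilon$
as first order, we get
\begin{equation}\label{eq:local}
\cS_e=(1-p)(\bar z_3-\bar z_4)(z_1-z_2)-\frac m4\tr Q_\off^2+O(3),\qquad
\cS_v=\sum_{\ell\text{ at }v}(\bar z_\ell-\bar z_{\ell'})z_\ell+O(4).
\end{equation}
The linearized stationarity equations are
\begin{equation}\label{eq:stationary}
z_3-z_1=(1-p)(z_2-z_1),\qquad \bar z_1-\bar z_3=(1-p)(\bar z_4-\bar z_3),
\end{equation}
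and the same with $1\leftrightarrow2$, $3\leftrightarrow4$.

\emph{The stationary point.} Let $u_\ell\in\{(\pm1,\pm1)\}$ be the direction of
link $\ell$, and let $\phi(r)$ be the coordinate of $Q(r)$ in the chart. Its
first derivatives are $O(L^{-1})$ and its second derivatives are $O(L^{-2})$.
In the chart of each vertex, take
\begin{equation}\label{eq:ansatz}
z_\ell=-\frac\sigma2\,u_\ell\cdot\nabla\phi,\qquad
\bar z_\ell=+\frac\sigma2\,u_\ell\cdot\nabla\phi^* .
\end{equation}
These are massive modes, since $\sum_{\ell\text{ at }v}u_\ell=0$. Up to
$O(L^{-2})$, the ket samples the field at $r_v-\sigma u_\ell/2$, and the bra
samples it at $r_v+\sigma u_\ell/2$.

At an edge, let $\hat e$ be the unit vector from the vertex of link $1$ to that
of link $2$. Then $u_1=u_4=\hat n+\hat e$ and $u_2=u_3=\hat n-\hat e$ for a
unit normal $\hat n$. In a common chart, up to $O(L^{-2})$,
\begin{equation}\label{eq:differences}
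\begin{aligned}
z_3-z_1&=\sigma\,\partial_{\hat e}\phi,&
z_2-z_1&=(1+\sigma)\,\partial_{\hat e}\phi,\\
\bar z_1-\bar z_3&=\sigma\,\partial_{\hat e}\phi^*,\qquad&
\bar z_4-\bar z_3&=(1+\sigma)\,\partial_{\hat e}\phi^* .
\end{aligned}
\end{equation}
These satisfy Eq.~\eqref{eq:stationary}, because $\sigma=(1-p)(1+\sigma)$.
So every first derivative of $\cS$ is $O(L^{-2})$ at the
configuration~\eqref{eq:ansatz}. Appendix~\ref{app} deduces that there is a
unique small stationary point, and that its action differs from that of
\eqref{eq:ansatz} by $O(L^{-2})$.

\emph{The value of the action.} Insert Eqs.~\eqref{eq:ansatz}
and~\eqref{eq:differences} into Eq.~\eqref{eq:local}. Around a vertex,
$\sum_\ell u_\ell u_\ell^T$ is four times the identity, and $u_{\ell'}$ is
$u_\ell$ turned by $\pm90^\circ$ according to the color of $v$. Up to
$O(L^{-3})$,
\[
\cS_e=\sigma(1+\sigma)|\partial_{\hat e}\phi|^2-\frac m4\tr Q_\off^2,\qquad
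\cS_v=-\sigma^2|\nabla\phi|^2
\pm\sigma^2(\partial_x\phi^*\partial_t\phi-\partial_t\phi^*\partial_x\phi).
\]
Charts with the same center differ by a unitary linear map. So the last bracket
does not depend on the choice of $\hat O_v$, and is $L^{-2}$ times a smooth
function of $r/L$. Its sign alternates between the two colors, so it cancels
between adjacent vertices up to $O(L^{-3})$. There is one horizontal and one
vertical edge per vertex. Hence
\[
\cS_{\rm eff}=\sum_v\Big[\sigma|\nabla\phi|^2-\frac m2\tr Q_\off^2\Big]+O(1/L).
\]
Since $|\nabla\phi|^2=-\frac1{16}\tr(\nabla Q)^2$, this is a Riemann sum for
Eq.~\eqref{eq:seff}.
\end{proof}

\subsection{Phase diagram of the sigma model}

This subsection recalls the physical interpretation in Ref.~\cite{ybv} and is
not part of the proof. By Eq.~\eqref{eq:fid} and Theorem~\ref{thm:main}(a), the
replicated fidelity is a ratio of sums of twisted partition functions. The
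physical limit is $n\to0$. The target spaces $\Gamma_{n+1}$ and $\Gamma_n$ then
correspond to $N\to1$ and $N\to0$ in Eq.~\eqref{eq:nlsm}. For the coupling
$\lambda=1/(2\pi\sigma)$, the perturbative beta
functions~\cite{hikami,wegner,evers} are
\[
\frac{\rd\lambda}{\rd\ln L}=4\lambda^3+O(\lambda^4)\quad(N\to1),\qquad
\frac{\rd\lambda}{\rd\ln L}=-2\lambda^2+O(\lambda^3)\quad(N\to0).
\]
They predict that the thermal metal is unstable for the optimal decoder and
stable for the suboptimal one.

\section{Ballistic metal at \texorpdfstring{$\theta=\pi/4$}{theta = pi/4}}
\label{sec:ballistic}

At $\theta=\pi/4$ we have $p=0$, and Theorem~\ref{thm:main} does not apply.
Reference~\cite{ybv} computes the fidelity there from Pfaffians, and other
geometries are treated in Refs.~\cite{dai,negari}. A shorter proof asks whether
an edge set can be both a cut and a cycle. Such sets are the bicycles of graph
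theory~\cite{rosenstiehl}, and the polynomial method below is familiar from
additive cellular automata~\cite{sutner}.

\begin{theorem}[Ref.~\cite{ybv}]
Let $\theta=\theta'=\pi/4$, $L\geq3$ and $T\geq2$. Then $\cF=1$ if
$L/\gcd(L,T)$ is even, and $\cF=1/2$ otherwise.
\end{theorem}

\begin{proof}
Let $h$ be an $\mathbb F_2$-valued function on the vertices of $G$, equal to
$0$ at the bottom pole and $1$ at the top. Let $D$ be the set of edges across
which $h$ changes. The operators $X^D$ are exactly the products of $X_L$ with
measured stabilizers. Since $e^{-\ri\pi Z/4}Xe^{\ri\pi Z/4}=\ri XZ$,
Eq.~\eqref{eq:cycle} shows that $|\bra\psi X^D\ket\psi|$ is $1$ if $D$ is a
cycle and $0$ otherwise. If some $D$ is a cycle, the syndrome determines $X_L$,
and $\cF=1$. If none is, then $\cQ_{0,s}-\cQ_{1,s}$ vanishes, being a linear
combination of these expectations, and $\cF=1/2$.

Encode row $t$ of $h$ as $h_t\in\mathbb F_2[x]/(x^L-1)$, and write
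$[M]=1+x+\dots+x^{M-1}$. Then $h_0=0$ and $h_T=[L]$. The set $D$ is a cycle
exactly when
\[
h_{t+1}=(x+x^{-1})h_t+h_{t-1}\quad(0<t<T),\qquad (1+x)\mid h_1 .
\]
The last condition gives even degree at the bottom pole, and even degree at the
top pole then follows. The recursion has the solution $h_t=x^{1-t}[t]^2h_1$.
So a suitable $h$ exists exactly when $(1+x)\gcd([T]^2,[L])$ divides $[L]$ in
$\mathbb F_2[x]$. Only the factor $1+x$ can prevent this. Its multiplicity in
$[M]$ is $2^{\nu(M)}-1$, where $2^{\nu(M)}$ is the largest power of two
dividing $M$. The condition is therefore
$1+2(2^{\nu(T)}-1)\leq2^{\nu(L)}-1$. This says $\nu(T)<\nu(L)$, that is,
$L/\gcd(L,T)$ is even.
\end{proof}

\section{Discussion}\label{sec:discussion}

Each feature of the sigma model has a direct origin on the lattice. The target
space is the set of Gaussian states on one link, and the twist is a fermion
parity. The potential is the overlap~\eqref{eq:potential}. The stiffness comes
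from Eq.~\eqref{eq:stationary}, which describes the steady flow of a classical
walker that turns with probability $p$ at each node.

In model (2) we find $g_0=8\tanh4g\simeq32g$. Reference~\cite{ybv} finds $8g$,
with a particular convention for the continuum cutoff, and regards the bare
coupling as non-universal. The coefficient of the potential likewise differs by
a numerical factor, and is proportional to $\epsilon^2g$ at small $\epsilon$ in
both derivations. In model (1) we find $g_0=8\cot^22\theta$. This vanishes as
$(\pi/4-\theta)^2$, in agreement with the scaling in Ref.~\cite{dai}.

Topological terms were left out in Ref.~\cite{ybv}. Equation~\eqref{eq:seff}
holds in every homotopy class of $q$, so at this level of description the
$\Theta$-term is zero. The same is known for loop models on the Manhattan
lattice~\cite{beamond,nahum}. This is consistent with the proposal of
Ref.~\cite{ybv} that optimal decoding succeeds for all $\theta<\pi/4$, but does
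not prove it. We have not revisited the dual formulation of that work, or the
scaling forms that it infers from the sigma model.

\appendix
\section{The stationary point of the massive modes}\label{app}

Let $\xi=(z,\bar z)$ range over the massive modes, with each link written in
the chart of its own vertex. Derivatives are taken within this subspace, and
$\|\cdot\|$ is the Euclidean norm or the associated operator norm. Let $\xi_0$
be the configuration~\eqref{eq:ansatz}. The gradient $\nabla\cS(\xi_0)$ has
$O(L^2)$ entries of size $O(L^{-2})$, so $\|\nabla\cS(\xi_0)\|=O(1/L)$.

The charts of adjacent vertices differ by a unitary linear map, up to a
correction that is $O(1/L)$ together with its derivatives. If we keep only the
unitary maps, the quadratic terms of Eq.~\eqref{eq:local} sum to $\bar zKz$,
where
\[
K=p(1-U_{\rm turn})+(1-p)(1-U_{\rm straight}).
\]
Here $U_{\rm turn}$ is the shift $\ell\mapsto\ell'$. The map $U_{\rm straight}$
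sends links $1,2$ to $4,3$ with the change of chart. Both are unitary. On the
massive modes $U_{\rm turn}$ has eigenvalues $-1,\pm\ri$, so
$\operatorname{Re}z^\dagger Kz\geq p\|z\|^2$. These modes are thus gapped,
uniformly in $L$, and the Hessian $H$ of $\bar zKz$ satisfies
$\|H^{-1}\|\leq1/p$.

Each variable occurs in a bounded number of terms of $\cS$. On the convex set
where all $|z_\ell|,|\bar z_\ell|\leq\rho$, we therefore have
$\|\nabla^2\cS-H\|=O(\rho+1/L)$. This is at most $p/2$ for a small fixed $\rho$
and large $L$. On that set the map $\xi\mapsto\xi-H^{-1}\nabla\cS(\xi)$ has
Lipschitz constant at most $1/2$, so it has at most one fixed point. It moves
$\xi_0$ by $O(1/L)$, so it preserves a ball of radius $O(1/L)$ about $\xi_0$,
which lies in the set. By the contraction principle it has a fixed point
$\xi_*$ in that ball, and this is the stationary point. Taylor's formula gives
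$\cS(\xi_*)-\cS(\xi_0)=O(L^{-2})$. \qed

\end{document}
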